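# The Cost of Dropping Repleteness in a Two-tiered Semantics for Conditional Obligation

Claude

*Autonomous unpublished manuscript*

## Abstract

Parent's two-tiered semantics derives an ideality ordering and a normality ordering from explicit rules. Its Hanssonian deontic fragment embeds into constrained input/output (I/O) logic, provided models are replete, that is, contain every logically possible world. The entailment relation itself is defined without this proviso. This paper determines what dropping the proviso costs for Boolean combinations of non-nested conditionals. Entailment is PSPACE-complete, and hardness needs only unconditional, mutually compatible norms. A query with $k$ deontic premises may require $\Theta(3^{k/3})$ worlds in a countermodel; the exact worst case is found for two basic query forms, in the absence of hard information and normality rules. Finally, a schematic embedding into constrained I/O logic (based on $out_4^+$), meaning one that treats a designated subformula of the query as a black box, needs size $3^{k/3}$ in the worst case. This last bound uses no complexity-theoretic assumption, and it is tight up to a polynomial factor.

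## 1 Introduction

A normative system can be used in two ways. It can rank possible worlds, with obligations read off the ranking (Hansson 1969). Or its norms can be applied directly to an input, as in constrained I/O logic (Makinson and van der Torre 2001). An embedding of the first kind of account into the second allows algorithms and complexity bounds to be transferred.

Answering objections by Horty (2014), Parent (2026) gives an account of the first kind with two rankings, one for ideality and one for normality. He embeds its Hanssonian deontic fragment into constrained I/O logic, and infers a $\Pi^p_2$ upper bound. The embedding assumes that models are replete. His entailment relation, however, ranges over all models ordered by the rules.

This paper asks whether some other embedding of comparable size covers that relation. For compound queries the answer is negative. The relevant parameter is the *degree* $k$ of the query, which is roughly its number of deontic premises (Def. 5). There are three main results.

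* (i) A non-entailed query has a countermodel with $3^{k/3}$ worlds, up to a linear factor. For two basic query forms, without hard information or normality rules, the worst case is exactly $f(k)=\Theta(3^{k/3})$, where $f$ is given by a simple recurrence (Th. 1).
* (ii) Entailment is PSPACE-complete when the degree is unbounded (Th. 2). Unless the polynomial hierarchy equals PSPACE, it therefore has no polynomial-time translation into any formalism within that hierarchy.
* (iii) In the worst case, the smallest schematic embedding (Def. 7) into constrained I/O logic over $out_4^+$ has size $3^{k/3}$, up to a polynomial factor (Th. 4). The lower bound is unconditional. It allows new letters, arbitrary preprocessing, and any Boolean combination of skeptical and credulous outputs.

The lower bounds hold for Parent's own obligation operator and, separately, for the Hanssonian one. In the latter case, the very same queries have embeddings of polynomial size over replete models.

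Earlier results point the other way. The standard monotonic logics of Hanssonian obligation are coNP-complete and have quadratic countermodels (Rozplokhas 2024). Constrained I/O logic lies at the second level of the polynomial hierarchy (Sun and Robaldo 2017). I know of no earlier lower bound for Parent's entailment relation, or for the size of its embeddings.

## 2 Preliminaries

Repleteness says that whatever is logically consistent is also an available option. This is often unwanted. Hard information such as $\Box\neg(p\wedge q)$ has no replete model, and an agent may simply not know what the options are. Parent's strengthening and inclusion postulates for obligation (his Prop. 6 and 7) accordingly carry explicit possibility premises.

Below, $\bigcirc_{\mathrm H}(B/A)$ says that the best $A$-worlds are $B$-worlds, and $\bigcirc(B/A)$ is Parent's operator. A tautological antecedent is omitted.

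**Example 1 (The napkin).** Let the only norm be that you put your napkin on your lap ($n$). I/O logic outputs $n$. But $\bigcirc_{\mathrm H}n$ fails in a model with no $n$-world, where no napkin is to be had. What holds in all models is the compound formula $\Diamond n\to\bigcirc_{\mathrm H}n$.

When the options are unknown, one deontic statement carries information about them, and so bears on other deontic statements. Two forms of query express such inferences:

$$\Diamond A\;\to\;\bigcirc(B_1/A_1)\vee\dots\vee\bigcirc(B_k/A_k),\tag{O}$$

$$\bigcirc_{\mathrm H}(B_1/A_1)\wedge\dots\wedge\bigcirc_{\mathrm H}(B_k/A_k)\;\to\;\bigcirc_{\mathrm H}(B/A).\tag{H}$$

If a negated obligation is read as a permission, (O) asks whether a possibility and some permissions yield an obligation. (H) is the usual question of whether finitely many conditionals imply another one.

Both forms give rise to the same difficulty. A countermodel must provide, above each world of one kind, a world of another kind. Where the ordering can be chosen freely, one such witness can be shared by many worlds. Here a better world must respect every norm that the worse one respects, so sharing may be impossible.

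## 3 Framework

### 3.1 The Two-tiered Semantics

This subsection recalls the definitions of Parent (2026).

The Boolean connectives are $\neg,\wedge,\vee,\to,\top,\bot$. The symbols $A,B,K$ stand for Boolean formulas. *Alethic* formulas may also contain $\Box$, and $\Diamond$ abbreviates $\neg\Box\neg$. A *query* is a Boolean combination of alethic formulas and formulas $A\Rightarrow B$, $\bigcirc(B/A)$ and $\bigcirc_{\mathrm H}(B/A)$. Thus conditionals are never nested.

A *theory* $\Delta$ consists of three finite sets: a set $\Gamma$ of alethic formulas (the facts and hard information), a set $\mathbf R^{\Rightarrow}$ of normality rules $A\Rightarrow B$, and a set $\mathbf R^{\mathrm o}$ of norms $\bigcirc(B/A)$.

**Definition 1 (Ideality).** A norm $\bigcirc(B'/A')$ *overrides* a norm $\bigcirc(B/A)$ if $\Gamma\cup\{B,B'\}$ is S5-inconsistent, $A'$ is classically strictly stronger than $A$, and $A'\wedge B$ is consistent. For a valuation $w$, let $V(w)$ be the set of norms $\bigcirc(B/A)\in\mathbf R^{\mathrm o}$ such that $w$ satisfies $A\wedge\neg B$ and satisfies the antecedent of no overriding norm in $\mathbf R^{\mathrm o}$. Put $u\succeq_I w$ iff $V(u)\subseteq V(w)$.

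**Definition 2 (Normality).** Let $\mathcal E_0=\mathbf R^{\Rightarrow}$. Let $\mathcal E_{i+1}$ consist of the rules whose antecedent is inconsistent with the material counterparts of the rules in $\mathcal E_i$. The sequence is assumed to reach $\emptyset$. For each valuation, list the numbers of rules it falsifies in the sets $\mathcal E_i\setminus\mathcal E_{i+1}$, largest $i$ first. Put $u\succeq_N w$ iff the list of $u$ is lexicographically at most that of $w$.

These methods go back to Delgrande (2020) and Lehmann (1995), respectively. Both relations are preorders, and $\succeq_N$ is total. Their strict parts are $\succ_I$ and $\succ_N$, and $\max_I$ and $\max_N$ select maximal elements. Since S5-satisfiability is in NP (Ladner 1977), one has:

**Fact 1.** Overriding and the sets $\mathcal E_i$ can be computed in polynomial time with an NP oracle. After this precomputation, valuations can be compared under $\succeq_I$ and $\succeq_N$ in polynomial time.

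The position of a world in either ordering depends only on its valuation. A *model* may therefore be identified with a non-empty set $W$ of valuations of the finitely many letters in use. It is *replete* if it contains all of them. Write $[A]$ for the set of all valuations satisfying $A$, and $\|A\|$ for $W\cap[A]$.

**Definition 3 (Truth-conditions).** The operator $\Box$ quantifies over $W$. At any world of $W$:

* $A\Rightarrow B$ holds iff $\max_N\|A\|\subseteq\|B\|$;
* $\bigcirc(B/A)$ holds iff there is $v\in\max_N\|A\wedge B\|$ such that no $u\in\max_N\|A\wedge\neg B\|$ has $u\succeq_I v$;
* $\bigcirc_{\mathrm H}(B/A)$ holds iff $\max_I\|A\|\subseteq\|B\|$.

**Definition 4 (Entailment).** A *countermodel* to $\varphi$ over $\Delta$ is a model with a world at which $\Gamma$ holds and $\varphi$ fails. One writes $\Delta\mid\!\sim\varphi$ if there is none.

### 3.2 Demands

An occurrence of a subformula is *positive* if it lies within an even number of negations and antecedents of $\to$, and *negative* otherwise.

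**Definition 5 (Degree).** The *degree* of a query is the number of its positive occurrences of $\bigcirc$ plus the number of its negative occurrences of $\bigcirc_{\mathrm H}$.

Both (O) and (H) have degree $k$. Intuitively, the degree counts the conditions of the form "for every world there is another" that a countermodel has to meet.

**Definition 6 (Demand).** A *demand* is a triple $D=(S,T,\sqsupset)$, where $S$ and $T$ are sets of valuations and $\sqsupset$ is either $\succeq_I$ or $\succ_I$. A valuation $u$ *serves* a valuation $w$ for $D$ if $u\in T$ and $u\sqsupset w$. A set $X$ *meets* $D$ if each member of $X\cap S$ is served by a member of $X$. Given a list of demands, $X$ is *closed* if it meets them all.

Write $X{\uparrow}w$ for $\{x\in X:x\succeq_I w\}$.

**Fact 2.**

* (a) $\bigcirc_{\mathrm H}(B/A)$ holds in $W$ iff $W$ meets $([A\wedge\neg B],[A\wedge B],\succ_I)$.
* (b) If $\mathbf R^{\Rightarrow}=\emptyset$, then $\bigcirc(B/A)$ fails in $W$ iff $W$ meets $([A\wedge B],[A\wedge\neg B],\succeq_I)$.
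* (c) Unions of closed sets are closed. If $X$ is closed, so is $X{\uparrow}w$.
* (d) If $X$ meets $(S,T,\sqsupset)$ and $u\in\max_I(X\cap T)$, then $u$ serves every member of $S\cap(X{\uparrow}u)$.

*Proof.* For (a), note that $W$ is finite, so each non-maximal $A$-world lies strictly below a maximal one. For (b), note that all worlds are equally normal. Item (c) follows from the definition and transitivity.

For (d), let $x\in S\cap(X{\uparrow}u)$ be served by $y\in X\cap T$. Then $y\succeq_I x\succeq_I u$. By maximality, $u\succeq_I y$. Since $y\sqsupset x$, it follows that $u\sqsupset x$. ∎

## 4 Countermodels and Complexity

### 4.1 Trees

All the lower bounds derive from one construction, which adapts the tree encoding of Ladner (1977). Call a theory *plain* if $\Gamma=\mathbf R^{\Rightarrow}=\emptyset$ and its norms are the formulas $\bigcirc p$, one for each letter $p$ in use. In a plain theory nothing is overridden, and $u\succeq_I w$ iff each letter true at $w$ is true at $u$.

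Fix a depth $d\ge1$, branching numbers $b_1,\dots,b_d\ge1$ and lengths $e_0,\dots,e_d\ge0$. A *node of depth $t$*, for $0\le t\le d$, is a sequence

$$(y_0,c_1,y_1,\dots,c_t,y_t),\qquad 1\le c_i\le b_i,\quad y_i\in\{0,1\}^{e_i}.$$

Take letters $p_{i,c}$ for $1\le i\le d$ and $1\le c\le b_i$, and letters $q_{i,j,0},q_{i,j,1}$ for $0\le i\le d$ and $1\le j\le e_i$. Identify the node above with the valuation whose true letters are the $p_{i,c_i}$ and $q_{i,j,y_i(j)}$ with $i\le t$. In the plain theory on these letters, two nodes satisfy $u\succeq_I w$ iff $u$ extends $w$.

Let $L_t$ be the formula defining the nodes of depth $t$. It says that all letters with first index above $t$ are false, and that exactly one letter is true in each of the remaining groups $\{p_{i,c}\}_c$ and $\{q_{i,j,0},q_{i,j,1}\}$. Given a Boolean formula $K$ in these letters, put

$$T_{t,c}=L_t\wedge p_{t,c}\quad(1\le t<d),\qquad T_{d,c}=L_d\wedge p_{d,c}\wedge K.$$

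Define two queries, with $1\le t\le d$ and $1\le c\le b_t$:

$$\varphi_K=\Diamond L_0\to\bigvee_{t,c}\bigcirc(L_{t-1}/L_{t-1}\vee T_{t,c}),$$

$$\varphi^{\mathrm H}_K=\Bigl(\bigwedge_{t,c}\bigcirc_{\mathrm H}(T_{t,c}/L_{t-1}\vee T_{t,c})\Bigr)\to\bigcirc_{\mathrm H}(\bot/L_0).$$

They have the forms (O) and (H), and degree $b_1+\dots+b_d$.

Call $W$ *saturated* if it contains a node of depth $0$ and, for all $t$ and $c$, each of its nodes of depth $t-1$ has an extension in $W$ satisfying $T_{t,c}$.

**Lemma 1 (Trees).** Over the plain theory, the countermodels to $\varphi_K$ are exactly the saturated sets. The same holds for $\varphi_K^{\mathrm H}$. A saturated set exists iff

$$\exists y_0\,\forall c_1\,\exists y_1\cdots\forall c_d\,\exists y_d:\ (y_0,c_1,y_1,\dots,c_d,y_d)\models K.\tag{$\star$}$$

*Proof.* The formulas $L_{t-1}$ and $T_{t,c}$ are incompatible. By Fact 2(a) and (b), a countermodel to either query is thus a set that contains an $L_0$-world and meets all the demands $([L_{t-1}],[T_{t,c}],\sqsupset)$. Here $\sqsupset$ is $\succeq_I$ for the first query and $\succ_I$ for the second. Between nodes of different depths, both relations amount to extension. This proves the first two claims.

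Read $(\star)$ as a game. Given a saturated set, the existential player wins by staying inside it. Conversely, the nodes that can be reached under a winning strategy form a saturated set. ∎

**Example 2 (No sharing).** Let $d=2$, $b_1=b_2=2$, all $e_i=0$ and $K=\top$. Every countermodel contains all seven nodes. With a freely chosen ordering five would do, since $(1,1)$ and $(1,2)$ could be placed above both $(1)$ and $(2)$. The norm $\bigcirc p_{1,2}$ prevents this: node $(2)$ obeys it, while $(1,1)$ and $(1,2)$ do not.

### 4.2 The Size of Countermodels

The next lemma reduces the full language, normality included, to demands. Its proof is in Appendix A.

**Lemma 2 (Sketches).** Let $\varphi$ have degree $k$, and let $\mu$ be the number of occurrences of $\Box,\Rightarrow,\bigcirc,\bigcirc_{\mathrm H}$ in $\Gamma$ and $\varphi$. There is a set of strings of polynomial length, called *sketches*, with the following properties.

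* (a) Each sketch determines a set $Z$ of at most $2\mu+1$ valuations (its *seeds*), a set $U$ of valuations, and at most $k$ demands.
* (b) $W$ is a countermodel iff, for some sketch, $Z\subseteq W\subseteq U$ and $W$ is closed.
* (c) After the precomputation of Fact 1, one can in polynomial time recognize a sketch, list its seeds, and test membership in $U$ and in the components of its demands.

Define

$$f(0)=1,\qquad f(k)=1+\max_{1\le j\le k}\,j\cdot f(k-j).$$

This function is increasing. Its first values are $1,2,3,5,7,11,16,23,34,49$.

**Fact 3.** $3^{k/3}\le f(k)\le 3\cdot3^{k/3}-1$.

*Proof.* The lower bound holds for $k\le2$, and $f(k)\ge3f(k-3)$ for $k\ge3$.

The upper bound holds for $k=0$. For the induction step, recall that $j\le3^{j/3}$ for every positive integer $j$. If $j\ge2$, then $2+jf(k-j)\le j(f(k-j)+1)\le3\cdot3^{k/3}$. If $j=1$, then $2+f(k-1)\le4\cdot3^{(k-1)/3}\le3\cdot3^{k/3}$. ∎

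**Lemma 3 (Pruning).** Let $X$ be closed under $k$ demands, and let $w\in X$. There is a closed $X'$ with $w\in X'\subseteq X{\uparrow}w$ and $|X'|\le f(k)$.

*Proof.* By induction on $k$. Let the demands be $D_i=(S_i,T_i,\sqsupset_i)$. Let $I$ be the set of those $i$ such that some member of $X$ serves $w$ for $D_i$. Since $X$ is closed, $w\in S_i$ implies $i\in I$. So if $I=\emptyset$, the set $\{w\}$ will do. This covers $k=0$.

Suppose $I\neq\emptyset$. For each $i\in I$, choose $u_i\in\max_I(X\cap T_i)$ serving $w$ for $D_i$. Let $X_i$ be a closed set of least size with $u_i\in X_i\subseteq X{\uparrow}u_i$. It exists by Fact 2(c). Put

$$J_i=\{l:\text{some member of }X_i\text{ serves }w\text{ for }D_l\}.$$

Then $i\in J_i\subseteq I$. Moreover, $X_i\cap S_l=\emptyset$ for $l\notin J_i$. Indeed, any $x\in X_i\cap S_l$ is served by some $y\in X_i$, and then $y$ also serves $w$, because $x\succeq_I w$.

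Apply the induction hypothesis to $X_i$, $u_i$ and the demands indexed by $J_i\setminus\{i\}$. The resulting subset of $X_i$ contains $u_i$ and meets those demands. It meets $D_i$ by Fact 2(d), and it meets the other demands vacuously. Hence it is closed. By the choice of $X_i$,

$$|X_i|\le f(|J_i|-1).$$

The sets $J_i$ cover $I$. Choose an inclusion-minimal subcover, indexed by $I'\subseteq I$, and let $j=|I'|$. Each member of this subcover has an element that lies in no other member. So $|J_i|\le k-(j-1)$ for $i\in I'$.

Put $X'=\{w\}\cup\bigcup_{i\in I'}X_i$. Each $X_i$ is closed, and $w$ is served in $X'$ for every index in $I$. So $X'$ is closed, and $|X'|\le1+jf(k-j)\le f(k)$. ∎

**Theorem 1 (Countermodel size).**

* (i) For any theory, a non-entailed query of degree $k$ has a countermodel with at most $(2\mu+1)f(k)$ worlds.
* (ii) If $\Gamma=\mathbf R^{\Rightarrow}=\emptyset$ and the query has form (O) or (H), then $f(k)$ worlds suffice.
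* (iii) For each $k\ge1$ and each of these two forms, there are a plain theory with $k$ norms and a query of degree $k$ and size polynomial in $k$ whose smallest countermodel has exactly $f(k)$ worlds.

*Proof.* (i) Take a countermodel and a sketch for it. Apply Lem. 3 to each seed, and form the union. This is a countermodel by Fact 2(c) and Lem. 2.

(ii) Take a countermodel. For (O), let $w$ be an $A$-world. For (H), let $w$ be a best $A$-world falsifying $B$. In either case $w$ keeps this property in every subset containing it. Apply Lem. 3 to $w$ and the $k$ demands given by Fact 2(a) or (b).

(iii) Unfolding the recurrence gives $b_1,\dots,b_d$ with sum $k$ such that

$$f(k)=1+b_1+b_1b_2+\dots+b_1\cdots b_d.$$

Use these branching numbers, with all $e_i=0$ and $K=\top$. There are $f(k)$ nodes, and a set is saturated iff it contains them all. Lem. 1 concludes. ∎

### 4.3 Complexity

**Theorem 2 (Entailment).** Deciding whether $\Delta\mid\!\sim\varphi$ is PSPACE-complete. It is already PSPACE-hard for plain theories with queries of form (O), and for plain theories with queries of form (H).

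*Proof.* *Hardness.* Deciding the truth of a quantified Boolean formula $\forall x_1\exists y_1\cdots\forall x_d\exists y_d\,B$ is PSPACE-complete (Stockmeyer and Meyer 1973). Take $e_0=0$, and $b_t=2$, $e_t=1$ for $t\ge1$. Obtain $K$ from $B$ by replacing $x_t$ with $p_{t,1}$ and $y_t$ with $q_{t,1,1}$. The quantified formula is true iff $(\star)$ holds. By Lem. 1, it is false iff $\varphi_K$ is entailed, and likewise for $\varphi^{\mathrm H}_K$. PSPACE is closed under complement.

*Membership.* Carry out the precomputation, and run through all sketches. By Lem. 2 and Fact 2(c), it suffices to decide, for each seed $z$, whether $z$ lies in a closed subset of $U$. Assume $z\in U$, and consider the following game between Builder and Spoiler.

A position is a sequence $w_0=z,w_1,\dots,w_t$ of members of $U$. A demand $(S,T,\sqsupset)$ is *open* if $w_t\in S$ and none of $w_0,\dots,w_t$ serves $w_t$ for it. If no demand is open, Builder wins. If one is open and $t=k$, Builder loses. Otherwise Spoiler picks an open demand, and Builder must append some $w_{t+1}\in U$ serving $w_t$ for it. Builder loses if there is none.

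The claim is that $z$ lies in a closed $X\subseteq U$ iff Builder has a winning strategy.

Left-to-right. Builder answers each demand with a server taken from $\max_I(X\cap T)$. All later valuations lie in $X$ and are at least as good as this one. By Fact 2(d), that demand is never open again. So Builder wins within $k$ rounds.

Right-to-left. Let $X$ consist of the valuations occurring in plays that follow the strategy. Each $x\in X$ ends some position of such a play. Consider a demand with $x\in S$. If it is not open at that position, a member of the position serves $x$. If it is open, Builder's answer to it does. So $X$ is closed.

The game has at most $k$ rounds, and its moves have polynomial length. Depth-first search solves it in polynomial space. ∎

**Remark 1.** Compound queries are essential to this argument. If the degree is at most logarithmic in the input size, Th. 1(i) gives polynomial countermodels. By Fact 1, entailment is then in $\mathrm P^{\mathrm{NP}}$.

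The same complexity arises from a question about the norms alone. Def. 4 does not require norms to be true in the models they order. Call $\mathbf R^{\mathrm o}$ *self-supporting* if, with $\Gamma=\mathbf R^{\Rightarrow}=\emptyset$, some model satisfies $\Diamond A\wedge\bigcirc_{\mathrm H}(B/A)$ for every $\bigcirc(B/A)\in\mathbf R^{\mathrm o}$. Intuitively, the norms can all be non-vacuously true, in Hansson's sense, under their own ordering.

**Theorem 3 (Self-support).** Deciding whether a set of norms is self-supporting is PSPACE-complete.

*Proof.* Membership follows from Th. 2. For hardness, keep the letters and the formula $K$ from its proof. Let $\mathit{All}$ be the conjunction of all letters, and $\mathbf 1$ the valuation satisfying it. As $b_1=2$, this valuation is not a node. Put $L_{<t}=L_0\vee\dots\vee L_{t-1}$. Take the norms

$$\bigcirc(p/\neg p\vee\mathit{All}),\qquad\bigcirc(\neg L_{<t}/L_{<t}\vee T_{t,c}),\qquad\bigcirc(\top/L_0),$$

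for all letters $p$ and all $t,c$.

Every consequent is true at $\mathbf 1$. So nothing is overridden, and $V(\mathbf 1)=\emptyset$. A norm of the first kind is violated exactly where $p$ is false, one of the second kind exactly where $L_{<t}$ is true, and the last one nowhere. Hence $\succeq_I$ is still the extension order on nodes.

By Fact 2(a), the Hanssonian reading of a norm of the first kind is true in any model containing $\mathbf 1$. That of a norm of the second kind says that every node of depth below $t$ in the model has an extension in the model satisfying $T_{t,c}$. That of the last norm is always true.

A model witnessing self-support satisfies $\Diamond L_0$, and is therefore saturated. So $(\star)$ holds. Conversely, suppose $(\star)$ holds. Take the nodes that can be reached under a winning strategy, together with $\mathbf 1$. This model makes every norm true and every antecedent possible. ∎

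## 5 Embedding into Constrained I/O Logic

### 5.1 Basic Definitions

As in Parent (2026), the underlying operation is $out_4^+$. Let $N$ be a finite set of pairs of Boolean formulas. For $H\subseteq N$, let $\mathrm{mat}(H)$ be the conjunction of the implications $A\to B$ with $(A,B)\in H$. For a Boolean formula $a$, the set $out_4^+(H,a)$ consists of the classical consequences of $a\wedge\mathrm{mat}(H)$.

Let $C$ be a finite set of Boolean formulas. The family $\mathit{outf}(N,a,C)$ consists of the sets $out_4^+(H,a)$, where $H$ is a maximal subset of $N$ whose output is consistent with $C$.

An *I/O atom* is an assertion $x\in\bigcap\mathit{outf}(N,a,C)$ (a *meet atom*) or $x\in\bigcup\mathit{outf}(N,a,C)$ (a *join atom*). An *I/O statement* is a Boolean combination of I/O atoms, each with its own $N,a,C,x$. Size is the number of symbols, a letter counting as one.

Parent's embedding (his Th. 3) is as follows. Let $\Gamma=\mathbf R^{\Rightarrow}=\emptyset$. Form $\mathbf R^{\mathrm o}_{\triangleright}$ by turning each norm into a pair, and conjoining to its antecedent the negated antecedents of the norms overriding it. Then $\bigcirc_{\mathrm H}(x/a)$ holds in replete models iff $x\in\bigcap\mathit{outf}(\mathbf R^{\mathrm o}_{\triangleright},a,\{a\})$. All replete models agree on such formulas, so the embedding extends at once to their Boolean combinations, including (H).

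### 5.2 The Size of Embeddings

Th. 2 yields a first limitation.

**Corollary 1.** Unless the polynomial hierarchy equals PSPACE, entailment has no polynomial-time reduction, even a Turing reduction, to a problem in the polynomial hierarchy.

This applies to constrained I/O logic (Sun and Robaldo 2017), to default logic (Gottlob 1992), and to the prioritized default logics classified by Rintanen (1998).

A sharper result, free of assumptions, is available for embeddings that share one feature with Parent's. His translation copies the formulas $a$ and $x$ without inspecting them. The next definition asks for this treatment of just one subformula.

Add to the Boolean language a placeholder connective $\kappa$, of some arity $\nu$. Let $K$ be a Boolean formula in $\nu$ designated letters. For any expression $\Theta$, obtain $\Theta[K]$ by replacing each $\kappa(B_1,\dots,B_\nu)$ with $K(B_1,\dots,B_\nu)$.

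**Definition 7 (Schematic embedding).** Let $\Delta$ be a theory without $\kappa$, and $\varphi$ a query that may contain $\kappa$. A *schematic embedding* of $(\Delta,\varphi)$ is an I/O statement $\Theta$ such that, for every $K$,

$$\Delta\mid\!\sim\varphi[K]\quad\text{iff}\quad\Theta[K]\text{ is true.}$$

The statement $\Theta$ may depend on $\Delta$ and $\varphi$ in any way. It may use new letters. It may also contain $\kappa$, with arbitrary arguments, in its norms, inputs, constraints and outputs.

**Theorem 4 (Embedding size).**

* (i) Every pair $(\Delta,\varphi)$ of size $\ell$, with $\varphi$ of degree $k$, has a schematic embedding of size $3^{k/3}\ell^{O(1)}$.
* (ii) For each positive multiple $k$ of $3$ and each of the forms (O) and (H), there are a plain theory with $25k$ norms and a query of degree $k$ and size $O(k^2)$ for which every schematic embedding has size at least $3^{k/3}$.

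The embedding in (i), given in Appendix A, describes a whole countermodel in classical logic and uses no I/O norm. So, in the worst case, the nonmonotonic apparatus of constrained I/O logic saves at most a polynomial factor over this direct description.

Part (ii) rests on a combinatorial lemma. For an integer $n$, write $\underline n=\{1,\dots,n\}$. A *cell* is a triple in $\underline n\times\underline m\times\underline n$. For a set $Y$ of cells, let

$$G(Y)=1\quad\text{iff}\quad\exists g\,\forall r\,\exists b:\ (g,r,b)\in Y.$$

A family of subsets of a finite set is *$s$-local* if it is defined by a conjunction of clauses with at most $s$ literals each, the variables expressing membership of the elements.

**Lemma 4 (Local tests).** Let $m\ge3$ and $n\ge25m^8$. For $1\le j\le h$, let $s_j\ge1$ be an integer, and let $Q_j$ be a union of at most $8^{s_j}$ families of sets of cells, each of them $s_j$-local. If $G(Y)$ is determined by $J(Y)=\{j:Y\in Q_j\}$, then $s_1+\dots+s_h\ge m$.

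The proof is in Appendix B.

*Proof of Th. 4(ii).* Let $d=k/3$, $m=3^d$ and $n=2^{18d}$. Since $3^8<2^{13}$, one has $n\ge25m^8$. Use the construction of §4.1 with all $b_t=3$, with $e_0=e_d=18d$, and with all other $e_t=0$. There are $75d=25k$ letters, and each $L_t$ has size $O(k)$. Let $\varphi$ be either of the two queries, with $K$ replaced by $\kappa$ applied to all the letters.

A node of depth $d$ is given by $y_0$, the sequence $(c_1,\dots,c_d)$, and $y_d$. So these nodes may be identified with the cells. For a set $Y$ of cells, let $K_Y$ be true exactly at the nodes in $Y$. By Lem. 1, $\varphi[K_Y]$ is entailed iff $G(Y)=0$.

Let $\Theta$ be a schematic embedding, with atoms of sizes $s_1,\dots,s_h$. If atom $j$ is a join atom, let $Q_j$ be the family of those $Y$ for which it becomes true on substituting $K_Y$. If it is a meet atom, take those $Y$ for which it becomes false. Then $J(Y)$ determines $G(Y)$. It remains to check that each $Q_j$ has the form required by Lem. 4.

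Let the atom have components $N,a,C,x$. Treat $N$ as an indexed list, since repetitions do not affect $\mathit{outf}$. Valuations range over the letters of the atom. Put $\Phi_H=a\wedge\mathrm{mat}(H)\wedge\bigwedge C$. Then $Y\in Q_j$ iff there are $H\subseteq N$ and valuations $v,v'$ such that, with $K_Y$ substituted:

1. $v$ satisfies $\Phi_H$;
2. every valuation falsifies $\Phi_{H\cup\{\rho\}}$, for all $\rho\in N\setminus H$;
3. the formula $a\wedge\mathrm{mat}(H)\to x$ is true at every valuation (for a join atom), or false at $v'$ (for a meet atom).

There are at most $8^{s_j}$ triples $(H,v,v')$. Fix one. Items 1–3 are then a conjunction of conditions, each about a single valuation.

At a given valuation, all formulas of the atom can be evaluated with at most $s_j$ lookups in the truth table of $K_Y$: one per occurrence of $\kappa$, innermost first. Each entry of the table is either constantly false or records whether a certain cell is in $Y$. So each condition is computed by a decision tree of depth at most $s_j$. Taking one clause per rejecting branch shows that it is $s_j$-local, and hence so is the conjunction.

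By Lem. 4, $\Theta$ has size at least $m=3^{k/3}$. ∎

## 6 Related and Future Work

The closest work is Parent (2026). Nothing above conflicts with his embedding, which is stated for replete models. Th. 2 and 4 show that, for compound queries, the restriction cannot be lifted at polynomial cost: conditionally for all polynomial-time translations, and unconditionally for schematic ones.

When the ordering is free, inference of form (H) is coNP-complete (Lehmann and Magidor 1992). Small models for richer languages are built by Friedman and Halpern (1994) and Rozplokhas (2024). They select maximal witnesses, as Lem. 3 does, but they may then reorder the selected worlds. At the other extreme, one can fix both the worlds and their ordering. Inference from a single succinctly described preferential model is in $\Pi^p_2$ (Sauerwald, Meier, and Kontinen 2025). Parent's relation fixes the ordering and leaves the worlds open, and this intermediate case turns out to be PSPACE-complete.

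PSPACE-hardness is familiar from nested modalities (Ladner 1977; Halpern 1995) and nested counterfactuals (Eiter and Gottlob 1996). In Ladner's encoding, modal formulas ensure that a choice persists along a branch. In §4.1 the norms do this, which is why no nesting is needed. Non-nested *ceteris paribus* preferences also lead to PSPACE-completeness, through long sequences of improvements (Goldsmith et al. 2008). Here strict chains are short, and the difficulty lies in branching. The base $3^{1/3}$ comes from maximizing a product of integers with a given sum, as in Moon and Moser (1965).

Def. 7 is in the spirit of modular translations (Imielinski 1987). Passing from a black box to a circuit follows Furst, Saxe, and Sipser (1984), and $G$ is one of the functions of Sipser (1983). That such functions separate quantifier levels is classical (Baker and Selman 1979; Håstad 1986). Th. 4 needs the precise threshold $m$, for arbitrary Boolean combinations. The proof of Lem. 4 obtains it by iterating two known tools: the limits of Håstad, Jukna, and Pudlák (1995), and the coding argument of Paturi, Pudlák, and Zane (1999), whose use over larger alphabets goes back to Feder and Motwani (2002). Göös et al. (2023) combine related tools for depth-four circuits.

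Two questions remain. The first is whether the exponent in Th. 4 is the same for I/O operations other than $out_4^+$. The second is which syntactic restrictions on queries, other than a bound on the degree, bring entailment back into the polynomial hierarchy. Restricting conflicts or exceptions among the norms will not help, since plain theories have neither.

## A Proof of Lem. 2 and Th. 4(i)

*Proof of Lem. 2.* A sketch begins with an assignment $\tau$ of truth-values to the $\mu$ occurrences of modal subformulas. To evaluate a formula at a valuation *under $\tau$*, give its outermost modal subformulas their $\tau$-values. The sketch contains a seed $z_0$ at which, under $\tau$, $\Gamma$ is true and $\varphi$ is false.

Each occurrence then contributes its own seeds, demands, and *restrictions* on a variable valuation $u$, as follows.

1. *Case $\Box\chi$.* If its $\tau$-value is true, impose the restriction that $\chi$ be true at $u$ under $\tau$. Otherwise, the sketch contains a seed at which $\chi$ is false under $\tau$.

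2. *Cases $A\Rightarrow B$ and $\bigcirc(B/A)$.* For each $E\in\{A\wedge B,A\wedge\neg B\}$, the sketch takes one of two options.
   * It imposes the restriction $u\not\models E$. Put $E^*=\emptyset$.
   * It contains a seed $z_E\models E$, and imposes the restriction that $u\models E$ imply $z_E\succeq_N u$. Put $E^*=\{u\in[E]:u\succeq_N z_E\}$.

3. *Case $A\Rightarrow B$, continued.* Its $\tau$-value must be true exactly when $z_{A\wedge\neg B}$ is absent, or both seeds are present and $z_{A\wedge B}\succ_N z_{A\wedge\neg B}$.

4. *Case $\bigcirc(B/A)$, continued.* If its $\tau$-value is true, $z_{A\wedge B}$ must be present. Impose then the restriction that $u\in(A\wedge\neg B)^*$ imply $u\not\succeq_I z_{A\wedge B}$. If its $\tau$-value is false and the occurrence is positive in $\varphi$, add the demand $((A\wedge B)^*,(A\wedge\neg B)^*,\succeq_I)$.

5. *Case $\bigcirc_{\mathrm H}(B/A)$.* If its $\tau$-value is false, the sketch contains a seed $z\models A\wedge\neg B$, with the restriction that $u\models A$ imply $u\not\succ_I z$. If its $\tau$-value is true and the occurrence is negative in $\varphi$, add the demand $([A\wedge\neg B],[A\wedge B],\succ_I)$.

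Let $U$ be the set of valuations obeying all restrictions. Claims (a) and (c) are immediate. It remains to prove (b).

Left-to-right. Let $W$ be a countermodel. Let $\tau$ record the actual truth-values, which do not depend on the world. Choose $z_0$ and the seeds of item 1 in $W$, as witnesses. In item 2, take the first option iff $\|E\|=\emptyset$, and otherwise choose $z_E\in\max_N\|E\|$. For a true $\bigcirc(B/A)$, let $z_{A\wedge B}$ be the witness $v$ of Def. 3. For a false $\bigcirc_{\mathrm H}(B/A)$, let $z$ be a best $A$-world falsifying $B$. Item 3 is respected because $\succeq_N$ is total. All members of $W$ obey the restrictions. The demands are met, by Def. 3 and Fact 2(a).

Right-to-left. Let $Z\subseteq W\subseteq U$, with $W$ closed. By item 1 and induction on the nesting of $\Box$, each $\Box\chi$ has its $\tau$-value in $W$. By item 2, $\max_N\|E\|=W\cap E^*$. By item 3, each $A\Rightarrow B$ has its $\tau$-value.

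By items 4 and 5, only two discrepancies are possible. A negative occurrence of $\bigcirc$ may be true in $W$ and false under $\tau$. A positive occurrence of $\bigcirc_{\mathrm H}$ may be false in $W$ and true under $\tau$. Neither change can turn $\varphi$ from false to true. So at $z_0$, $\Gamma$ holds and $\varphi$ fails. ∎

*Proof of Th. 4(i).* Let $\Lambda=(2\mu+1)f(k)$. By Lem. 2 and Th. 1(i), $\varphi[K]$ has a countermodel iff there are

* a sketch,
* a list of $\Lambda$ valuations, possibly with repetitions, and
* for each entry of the list and each demand, a proposed server,

which pass three tests:

1. the sketch is well formed;
2. each entry lies in $U$, and is served by its proposed server for each demand whose first component contains it;
3. each seed and each proposed server is an entry.

Overriding and the sets $\mathcal E_i$ depend only on $\Delta$, and can be fixed in advance. The tests then use $K$ only to evaluate formulas at given valuations. So tests 1 and 2 are performed by a Boolean circuit of size $\Lambda\ell^{O(1)}$ with gates for $\kappa$.

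For test 3, tag the entries with $0$, and the seeds and proposed servers with $1$. Sort these records by valuation, and then by tag. The test is passed iff each record tagged $1$ has an immediate predecessor with the same valuation. A sorting network for $M$ records needs only $O(M\log^2M)$ comparators (Batcher 1968). So this test, too, has size $\Lambda\ell^{O(1)}$.

Introduce a letter for each input and each gate of the circuit. Let $\theta$ say that every gate has the correct value and that the tests are passed. Then $\Delta\mid\!\sim\varphi[K]$ iff $\theta[K]$ is unsatisfiable. Hence

$$\neg\theta\in\bigcap\mathit{outf}(\emptyset,\top,\{\top\})$$

is a schematic embedding. By Fact 3, its size is $3^{k/3}\ell^{O(1)}$. ∎

## B Proof of Lem. 4

Two auxiliary lemmas are needed. Both are versions of known arguments (Paturi, Pudlák, and Zane 1999; Håstad, Jukna, and Pudlák 1995), and are proved here in the form required.

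**Lemma 5 (Coding).** Let $\Omega$ be finite and $s\ge1$. Let $F\subseteq\Omega^n$ be defined by constraints, each on at most $s$ coordinates. For $Y\in F$, let $\sigma_g(Y)$ be the fraction of values in $\Omega$ which, when substituted for $Y_g$, take $Y$ out of $F$. Then, for every $\lambda>0$ and uniformly random $Y\in\Omega^n$,

$$\Pr\Bigl[Y\in F\text{ and }\sum_g\sigma_g(Y)\ge s\lambda\Bigr]\le e^{-\lambda}.$$

*Proof.* Generate a tuple as follows. Visit the coordinates in a uniformly random order. At each one, exclude the values that would violate a constraint whose coordinates are then all assigned. Choose uniformly among the other values, and abort if there are none.

Fix $Y\in F$ and an order. Let $\alpha_g<1$ be the fraction of values excluded at $g$, when the earlier coordinates agree with $Y$. For this order, $Y$ is generated with probability

$$\prod_g\frac1{|\Omega|(1-\alpha_g)}\;\ge\;|\Omega|^{-n}\exp\Bigl(\sum_g\alpha_g\Bigr).$$

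Each value counted by $\sigma_g(Y)$ violates some constraint involving $g$. It is excluded whenever $g$ comes last among the coordinates of that constraint, which has probability at least $1/s$. So the mean of $\alpha_g$ over all orders is at least $\sigma_g(Y)/s$.

By Jensen's inequality, $Y$ is generated with probability at least $|\Omega|^{-n}\exp(\sum_g\sigma_g(Y)/s)$. These probabilities sum to at most $1$, and the claim follows. ∎

**Lemma 6 (Minimal members).** For $s\ge1$, an $s$-local family has at most $s^m$ inclusion-minimal members of size at most $m$.

*Proof.* Build a tree of sets, with $\emptyset$ at the root. A set is a leaf if it belongs to the family or has size $m$. Otherwise, pick a clause that it falsifies. For each positive literal of the clause, form a child by adding the corresponding element. The tree has at most $s^m$ leaves.

Let $P$ be a minimal member of size at most $m$, and let $P'\subsetneq P$ occur in the tree. Then $P'$ is not a member, so a clause was picked at $P'$. The negative literals of this clause are false at $P$ too. So $P$ satisfies one of its positive literals, and some child of $P'$ is included in $P$. Repeating this step shows that $P$ is a leaf. ∎

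*Proof of Lem. 4.* Since $G$ is not constant, $h\ge1$. Put $s=\sum_js_j$, and suppose that $s<m$. The plan is to switch $G$ on and off repeatedly, so that $J$ never loses an element and gains one at each round.

**Step 1: types.** A *type* is an intersection of local families, with at most one taken from the union defining each $Q_j$. Every type is $s$-local. There are at most $\prod_j(8^{s_j}+1)\le9^s$ types.

For each set $Y$ of cells, fix a type $\mathcal C(Y)$ containing $Y$, using one local family from each $Q_j$ with $j\in J(Y)$. Since $J$ determines $G$,

$$Y'\in\mathcal C(Y)\ \text{ implies }\ J(Y')\supseteq J(Y),\ \text{ strictly if }G(Y')\ne G(Y).\tag{1}$$

**Step 2: a base point.** A *pattern* is a partial function from $\underline m$ to $\underline n$, viewed as a set of pairs. Its arguments are called *rows*. An $n$-tuple $Y$ of patterns represents the set of cells $\{(g,r,b):(r,b)\in Y_g\}$. For such a tuple, $G(Y)=1$ iff some $Y_g$ is total. Let $\Omega$ be the set of patterns undefined at exactly one row.

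A *patch* $\pi$ assigns patterns to at most $m$ coordinates. Write $Y^\pi$ for the result of overwriting these coordinates of $Y$. There are at most

$$\bigl(1+n(n+1)^m\bigr)^m\le(n+1)^{m(m+1)}$$

patches, and fewer than $(n+1)^m$ types. So the number of pairs $(\mathcal C,\pi)$ is less than $e^\lambda$, where $\lambda=2m^2\ln(n+1)$.

For each pair, Lem. 5 applies to $F=\{Y\in\Omega^n:Y^\pi\in\mathcal C\}$. By the union bound, there is a single $Y\in\Omega^n$ such that, for all pairs with $Y^\pi\in\mathcal C$, the corresponding sum $\sum_g\sigma_g(Y)$ is below $s\lambda$. Fix this $Y$.

For any such pair, the number of coordinates with $\sigma_g(Y)\ge1/(2m)$ is less than

$$2ms\lambda\le4m^4\ln(n+1)\le4m^4\sqrt n\le\tfrac45n\le n-m.$$

Consequently:

$$\text{if }Y^\pi\in\mathcal C\text{, then some coordinate }g\text{ outside }\pi\text{ has }\sigma_g(Y)<\tfrac1{2m}.\tag{2}$$

The claim is now that, for each $t\le m$, some patch $\pi$ assigns non-total patterns to $t$ coordinates and has $|J(Y^\pi)|\ge t$. The proof is by induction. For $t=0$, take the empty patch. Steps 3 and 4 pass from such a patch $\pi$, with $t<m$, to the next one.

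**Step 3: switching on.** Note that $G(Y^\pi)=0$. Let $\mathcal C=\mathcal C(Y^\pi)$, and choose $g$ by (2). For $P\subseteq\underline m\times\underline n$, let $Y\langle P\rangle$ be $Y^\pi$ with coordinate $g$ replaced by $P$.

For a total pattern $P$, let $P-r$ be $P$ with row $r$ deleted. If $P$ and $r$ are uniformly random, then $P-r$ is uniform in $\Omega$. So the expected number of rows $r$ with $Y\langle P-r\rangle\notin\mathcal C$ is $m\sigma_g(Y)<1/2$. Call $P$ *good* if it has no such row. More than half of the $n^m$ total patterns are good.

Let $P$ be good. A clause defining $\mathcal C$ has at most $s<m$ literals, so it omits the cell $(g,r,P(r))$ for some $r$. It then has the same value at $Y\langle P\rangle$ as at $Y\langle P-r\rangle$, where it is true. Hence $Y\langle P\rangle\in\mathcal C$. But $G(Y\langle P\rangle)=1$. By (1),

$$|J(Y\langle P\rangle)|\ge t+1.$$

**Step 4: switching off.** Since $n\ge9m$ and $s<m$, one has $n^m/(2\cdot9^s)>s^m$. So there is a type $\mathcal C'$ such that $\mathcal C(Y\langle P\rangle)=\mathcal C'$ for more than $s^m$ good patterns $P$.

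These patterns have size $m$, and belong to the $s$-local family

$$\{P\subseteq\underline m\times\underline n:Y\langle P\rangle\in\mathcal C'\}.$$

By Lem. 6, one of them, say $P$, has a proper subset $P'$ in this family. Then $P'$ is a non-total pattern. By (1), $J(Y\langle P'\rangle)\supseteq J(Y\langle P\rangle)$. Extending $\pi$ by assigning $P'$ to $g$ completes the induction.

For $t=m$, the claim gives $m\le h$. But $h\le s<m$, a contradiction. ∎

## References

Baker, T., and Selman, A. 1979. A second step toward the polynomial hierarchy. *Theoretical Computer Science* 8.

Batcher, K. 1968. Sorting networks and their applications. In *AFIPS Spring Joint Computer Conference*.

Delgrande, J. 2020. A preference-based approach to defeasible deontic inference. In *Proc. KR*.

Eiter, T., and Gottlob, G. 1996. The complexity of nested counterfactuals and iterated knowledge base revisions. *Journal of Computer and System Sciences* 53.

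Feder, T., and Motwani, R. 2002. Worst-case time bounds for coloring and satisfiability problems. *Journal of Algorithms* 45.

Friedman, N., and Halpern, J. 1994. On the complexity of conditional logics. In *Proc. KR*.

Furst, M.; Saxe, J.; and Sipser, M. 1984. Parity, circuits, and the polynomial-time hierarchy. *Mathematical Systems Theory* 17.

Goldsmith, J.; Lang, J.; Truszczyński, M.; and Wilson, N. 2008. The computational complexity of dominance and consistency in CP-nets. *Journal of Artificial Intelligence Research* 33.

Göös, M.; Riazanov, A.; Sofronova, A.; and Sokolov, D. 2023. Top-down lower bounds for depth-four circuits. arXiv:2304.02555.

Gottlob, G. 1992. Complexity results for nonmonotonic logics. *Journal of Logic and Computation* 2.

Halpern, J. 1995. The effect of bounding the number of primitive propositions and the depth of nesting on the complexity of modal logic. *Artificial Intelligence* 75.

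Hansson, B. 1969. An analysis of some deontic logics. *Noûs* 3.

Håstad, J. 1986. Almost optimal lower bounds for small depth circuits. In *Proc. STOC*.

Håstad, J.; Jukna, S.; and Pudlák, P. 1995. Top-down lower bounds for depth-three circuits. *Computational Complexity* 5.

Horty, J. 2014. Deontic modals: Why abandon the classical semantics? *Pacific Philosophical Quarterly* 95.

Imielinski, T. 1987. Results on translating defaults to circumscription. *Artificial Intelligence* 32.

Ladner, R. 1977. The computational complexity of provability in systems of modal propositional logic. *SIAM Journal on Computing* 6.

Lehmann, D. 1995. Another perspective on default reasoning. *Annals of Mathematics and Artificial Intelligence* 15.

Lehmann, D., and Magidor, M. 1992. What does a conditional knowledge base entail? *Artificial Intelligence* 55.

Makinson, D., and van der Torre, L. 2001. Constraints for input/output logics. *Journal of Philosophical Logic* 30.

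Moon, J., and Moser, L. 1965. On cliques in graphs. *Israel Journal of Mathematics* 3.

Parent, X. 2026. Defeasible conditional obligation in a two-tiered preference-based semantics (extended version). arXiv:2604.26977.

Paturi, R.; Pudlák, P.; and Zane, F. 1999. Satisfiability coding lemma. *Chicago Journal of Theoretical Computer Science*.

Rintanen, J. 1998. Complexity of prioritized default logics. *Journal of Artificial Intelligence Research* 9.

Rozplokhas, D. 2024. LEGO-like small model constructions for Åqvist's logics. arXiv:2404.18205.

Sauerwald, K.; Meier, A.; and Kontinen, J. 2025. On the complexity and properties of preferential propositional dependence logic. arXiv:2505.08522.

Sipser, M. 1983. Borel sets and circuit complexity. In *Proc. STOC*.

Stockmeyer, L., and Meyer, A. 1973. Word problems requiring exponential time. In *Proc. STOC*.

Sun, X., and Robaldo, L. 2017. On the complexity of input/output logic. *Journal of Applied Logic* 25.
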